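# The Measurement Cost of the Newton Subspace in Compressed Newton-direction-based Thresholding Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressed Newton direction of Meng and Zhao is the exact Newton step in the $q$ coordinates where the gradient is largest. We ask how the number $m$ of Gaussian measurements needed to recover all $k$-sparse vectors in $\mathbb R^n$ depends on $q$. For $2k\le q\le m/2$ and unit stepsize, we prove that the hard thresholding methods CNHT and CNHTP succeed when $m\ge Ck^{3/5}q^{2/5}\log n$. This range includes matrices that have no restricted isometry property of order $q$. The order is sharp: if $n\ge m^C$ and $Ck\log n\le m\le ck^{3/5}q^{2/5}\log n$, then with high probability each method stalls at a wrong support for some signal. The cause is a selection effect that damps the Newton step by a scalar factor. A longer step lowers the threshold of CNHTP to $k^{2/3}q^{1/3}\log n$, and splitting the measurements lowers the requirement of CNHT to $k\log n+q$.

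## 1 Introduction

Sparse recovery seeks a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries from measurements $y=Ax$, where $A\in\mathbb R^{m\times n}$ has few rows. A standard formulation is
$$\min_{z\in\mathbb R^n}\{\|y-Az\|^2:\ \|z\|_0\le k\}.$$
Thresholding methods alternate between a step along a search direction and a map back to the $k$-sparse vectors. Iterative hard thresholding [2], hard thresholding pursuit (HTP) [7] and optimal thresholding [15] use the negative gradient. Meng and Zhao [10] replaced it by the *compressed Newton direction*, which selects the $q$ largest entries of the gradient and takes the exact Newton step in those coordinates. Their algorithms include a hard thresholding method (CNHT), its pursuit version (CNHTP), and a pursuit version with relaxed optimal thresholding (CNOTP).

The dimension $q$ plays no role in HTP, whose iterates are the same for every truncation of the gradient to $q\ge k$ entries [14]. For the Newton direction, a larger subspace contains more of the support and leaves a smaller residual. One might therefore expect that increasing $q$ costs only arithmetic, as long as the restricted Hessian is invertible. In this paper we ask whether it also costs measurements, and how many.

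Existing guarantees are stated in terms of restricted isometry constants. The theorems of [10] allow any $q\ge k$ and assume $\delta_{\max\{q,3k\}}=O((k/n)^{1/4})$. Sun, Meng and Zhao [14] treat the pursuit method with $q=k$ under $\delta_{3k}\le\sqrt{3/20}$. A variant of CoSaMP in the appendix of [12] is CNHT with $q=2k$ and a pure Newton step. For related methods that select $q$ indices, [9] assumes a bound on $\delta_{2k+q}$, and [11] assumes $\delta_{3k}=O(k/q)$. A small $\delta_q$ requires $m\gtrsim q\log(n/q)$ [8], and the conditions for general $q$ all cost at least this many Gaussian measurements. They do not show whether any such cost is necessary.

We show that, for unit stepsize and $2k\le q\le m/2$, the correct order for CNHT and CNHTP is
$$m\asymp k^{3/5}q^{2/5}\log n .$$
For $q=\lfloor m/2\rfloor$ this becomes $m\asymp k(\log n)^{5/3}$. Theorem 3.3 describes the direction when $A$ has no restricted isometry property of order $q$: on the coordinates that matter, it is a scalar multiple of the error, up to a small relative perturbation. Theorems 3.5 and 3.6 deduce recovery. Theorem 3.8 proves the matching failure result when $n$ is at least a fixed power of $m$, and Theorem 3.9 gives a remedy.

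Selecting columns by their correlation with the residual is the screening step of Fan and Lv [6]. Fan, Guo and Hao [5] showed that spuriously correlated columns bias a subsequent variance estimate, and they corrected the bias by data splitting. The damping studied here has the same origin, and our remedy uses their idea. Failure of greedy methods on signals chosen after the matrix was studied by Rauhut [13].

Section 2 describes the algorithms, Section 3 contains the analysis, and Section 4 is a summary.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $s_{\min}$ for the smallest singular value, and $\dagger$ for the pseudoinverse. The columns of $A$ are $a_j$, and $A_\Omega$ is a column submatrix. The vector $v_\Omega$ is the restriction of $v$ to $\Omega$, padded with zeros when necessary, and $\overline\Omega$ is the complement of $\Omega$. The set $\mathcal L_q(v)$ consists of $q$ indices of largest magnitude, with ties broken by index, and $\mathcal H_k(v)=v_{\mathcal L_k(v)}$. The entrywise product is $\otimes$, and $\mathbf 1$ is a vector of ones. The letters $c,C$ denote positive absolute constants that may change from line to line. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large.

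## 2 Algorithms

### 2.1 Compressed Newton search direction

At the iterate $x^{(p)}$, put
$$r=y-Ax^{(p)},\qquad g=A^\top r,\qquad \Omega=\mathcal L_q(g),$$
and define the subspace Newton step $d$ by
$$d_\Omega=(A_\Omega^\top A_\Omega)^{-1}g_\Omega=A_\Omega^\dagger r,\qquad d_{\overline\Omega}=0 .$$
The direction of [10] is $d+\alpha\gamma g_{\overline\Omega}$, where $\alpha$ and $\gamma$ are parameters. With stepsize $\lambda$ and $\mu=\lambda\alpha\gamma$, the intermediate vector is
$$u^{(p)}=x^{(p)}+\lambda d+\mu g_{\overline\Omega}.$$

### 2.2 Compressed Newton-direction-based algorithms

Each algorithm starts at $x^{(0)}=0$.

- **CNHT** sets $x^{(p+1)}=\mathcal H_k(u^{(p)})$.
- **CNHTP** sets $S^{(p+1)}=\mathcal L_k(u^{(p)})$. It takes $x^{(p+1)}$ to be the least-squares solution supported on $S^{(p+1)}$.
- **CNOTP** finds a minimizer $w$ of $\|y-A(w\otimes u^{(p)})\|$ over $\mathcal W=\{w\in[0,1]^n:\mathbf 1^\top w=k\}$. It then takes the least-squares solution on $S^{(p+1)}=\mathcal L_k(w\otimes u^{(p)})$.

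Throughout, $A$ has independent $N(0,1/m)$ entries, and we call any matrix with such entries *Gaussian*. We assume that $y=Ax$ with $x$ $k$-sparse, and that
$$k\ge2,\qquad 2k\le q\le m/2,\qquad m\le n,\qquad 1\le\lambda\le (q/k)^{1/6}.$$
Almost surely, every $A_\Omega$ has full column rank. Define
$$\tau=\sqrt{\frac{\log n}{m}},\qquad \beta=\tau\sqrt k,\qquad \sigma=\tau\sqrt q,\qquad m_*=\lambda^{-2/5}k^{3/5}q^{2/5}\log n,\qquad \omega=\frac{m_*}{m}.$$
Substitution and the inequality $q/k\ge\lambda^6$ give
$$\sigma^2\beta^3=\lambda\omega^{5/2},\qquad \lambda\beta\le\omega^{1/2},\qquad \sigma\beta^2\le\omega^{3/2},\qquad \frac{\lambda}{\sigma\beta}\le\frac1\omega. \tag{1}$$

**Remark 1.** The following informal calculation explains the exponents and is not used in the proofs. Let the current error have norm one. Its part outside $\Omega$ can have norm about $\beta$. The selected irrelevant columns each have correlation about $\tau$ with $r$, so together they fit $r$ to within about $1/\sigma$.

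Least squares mixes the correct fit and this spurious fit with weights $\theta$ and $1-\theta$. Minimizing $\theta^2\beta^2+(1-\theta)^2/\sigma^2$ gives $\theta=1/(1+\sigma^2\beta^2)$. A missing entry is then proposed with size $\lambda\theta/\sqrt k$, and it must displace a wrong entry of size $\beta/\sqrt k$. These sizes balance when $\sigma^2\beta^3\approx\lambda$, that is, when $m\approx m_*$.

## 3 Theoretical analysis

**Definition 3.1** [3]. The restricted isometry constant $\delta_t$ is the least $\delta\ge 0$ such that $\big|\|Av\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $t$-sparse $v$.

The first lemma collects known facts. Part (i) is from [4], and the other parts are in [7, 8].

**Lemma 3.1.**

(i) Let $G$ be an $m_1\times m_2$ Gaussian matrix and let $\varepsilon>0$. Each of the inequalities
$$\|G\|\le\sqrt{m_1/m}+\sqrt{m_2/m}+\varepsilon,\qquad s_{\min}(G)\ge\sqrt{m_1/m}-\sqrt{m_2/m}-\varepsilon$$
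fails with probability at most $e^{-m\varepsilon^2/2}$.

(ii) If $|\Lambda\cup\operatorname{supp}v|\le t$, then $\|((I-A^\top A)v)_\Lambda\|\le\delta_t\|v\|$.

(iii) If $v$ is supported on $T$, $|T|\le t$ and $S=\mathcal L_t(u)$, then $\|v_{T\setminus S}\|\le\sqrt2\,\|(u-v)_{T\cup S}\|$.

(iv) Let $\delta_{2k}<1$, and let $z$ be the least-squares solution on a set $S$ with $|S|\le k$. Then $\|(x-z)_S\|\le\delta_{2k}\|x-z\|$ and $\|x-z\|\le\|x_{\overline S}\|/\sqrt{1-\delta_{2k}^2}$.

The hypotheses of all our theorems imply $\beta\le c$. In particular, $m$ and $n$ are large. Part (i) with $\varepsilon=4\beta$ and a union bound give
$$\delta_{4k}\le C\beta \tag{2}$$
with probability at least $1-2n^{-4k}$.

Let $h$ be $2k$-sparse, $g=A^\top Ah$ and $\Omega=\mathcal L_q(g)$. Since $\Omega\supseteq\mathcal L_{2k}(g)$, parts (ii) and (iii) and (2) give
$$\|h_{\overline\Omega}\|\le C\beta\|h\|,\qquad \|g_{K\setminus\Omega}\|\le C\beta\|h\|\quad\text{if }K\supseteq\operatorname{supp}h,\ |K|\le3k. \tag{3}$$

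There are too many sets of $q$ columns for a union bound. The next lemma uses the fact that only $n^{O(k)}$ of them can be selected.

Let $|K|=3k$, let $P$ be the orthogonal projector onto the range of $A_K$, and let $r$ be a unit vector in that range. We say that $D\subseteq\overline K$ is *selected by* $r$ if $1\le|D|\le q$ and $|\langle a_i,r\rangle|\ge|\langle a_j,r\rangle|$ for all $i\in D$ and $j\notin K\cup D$. Write
$$A_D=rg_D^\top+B+Q,\qquad g_D=A_D^\top r,\quad B=(P-rr^\top)A_D,\quad Q=(I-P)A_D, \tag{4}$$
and put $H=Q^\top Q$.

**Lemma 3.2.** Suppose $\beta\le c$. With probability at least $1-n^{-k}$, (2) holds and every such triple $(K,r,D)$ satisfies
$$\|H^{-1}\|\le16,\qquad\|g_D\|\le C\sigma,\qquad\|B\|\le C,\qquad\|BH^{-1}g_D\|\le C\beta\sigma .$$

*Proof.* Fix $K$ and condition on $A_K$. Put $\varepsilon=n^{-5}$ and take an $\varepsilon$-net of the unit sphere of the range of $A_K$ with at most $(3/\varepsilon)^{3k}\le n^{18k}$ points. Fix a net point $r_0$.

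The variables $X_j=|\langle a_j,r_0\rangle|$, $j\notin K$, are independent and have density at most $\sqrt n$. Hence no interval $[X_i,X_i+4\varepsilon]$ contains more than $8k$ of them, except with probability at most
$$n^{8k+1}(4\varepsilon\sqrt n)^{8k}\le n^{1-24k}.$$

Call $D\subseteq\overline K$ *admissible* if $1\le|D|\le q$ and $X_i\ge X_j-4\varepsilon$ for all $i\in D$, $j\notin K\cup D$. An admissible set is determined by its index $i$ with smallest $X_i$ and by its members with values in $[X_i,X_i+4\varepsilon]$. Thus there are at most $n2^{8k}\le n^{2k}$ admissible sets.

Write $g_0$ and $B_0$ for the quantities in (4) at $r_0$. Apply Lemma 3.1(i) with deviation $6\sigma$ to all $q$-subsets of $\overline K$. This gives $\|g_0\|\le C\sigma$ for every $D$, except with probability $n^{-17q}\le n^{-34k}$.

Now condition also on all $\langle a_j,r_0\rangle$, which determines the admissible sets. For each such set, $B_0$ and $Q$ are, in orthonormal bases, independent Gaussian matrices with $3k-1$ and $m-3k$ rows. Apply Lemma 3.1(i) with deviation $8\beta$ to $Q$, to $B_0$, and, conditionally on $Q$, to $B_0H^{-1}g_0/\|H^{-1}g_0\|$. Except with probability $3n^{-32k}$,
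$$s_{\min}(Q)\ge\tfrac14,\qquad\|B_0\|\le1,\qquad\|B_0H^{-1}g_0\|\le C\beta\|H^{-1}g_0\|.$$
There are at most $n^{21k}$ pairs $(K,r_0)$. The total failure probability, including that of (2), is at most
$$n^{21k}\big(n^{1-24k}+n^{-34k}+3n^{-30k}\big)+2n^{-4k}\le n^{-k}.$$

Finally, let $\|r-r_0\|\le\varepsilon$. By (2), all columns have norm at most $2$, so every set selected by $r$ is admissible for $r_0$. Both $\|g_D-g_0\|$ and $\|B-B_0\|$ are at most $2\varepsilon\|A_D\|\le n^{-4}\le\beta^2$. The four bounds follow. ∎

The following description of the Newton step is the basis of the recovery results.

**Theorem 3.3.** Suppose $\beta\le c$ and $\sigma\beta^2\le c$, and assume the event of Lemma 3.2. Let $h\ne0$ be $2k$-sparse, and let $d$ be the subspace Newton step for the residual $Ah$. For every $K\supseteq\operatorname{supp}h$ with $|K|\le3k$, there is a number $\theta$ such that
$$\|d_K-\theta h\|\le C\beta\,\theta\|h\|,\qquad \theta_0:=\frac{c}{1+\sigma^2\beta^2}\le\theta\le\frac54 .$$

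*Proof.* Enlarge $K$ to size $3k$, and normalize so that $r=Ah$ is a unit vector. Then $1/2\le\|h\|\le2$. Put $J=\Omega\cap K$ and $D=\Omega\setminus K$. Let $P_J$ project onto the range of $A_J$, and put $\rho=r-P_Jr$. Since $r=A_Jh_J+Ah_{\overline\Omega}$, (2) and (3) give
$$\|\rho\|\le C\beta,\qquad\|A_J^\dagger r-h\|\le C\beta. \tag{5}$$
If $D$ is empty, take $\theta=1$.

Otherwise $D$ is selected by $r$. Using (4), define
$$\theta=1-g_D^\top d_D,\qquad \nu=BH^{-1}g_D .$$
Then $\|\nu\|\|\rho\|\le C\sigma\beta^2\le1/10$, and $r-A_Dd_D=\theta r-Bd_D-Qd_D$. Optimality of $d_J$ gives
$$d_J=A_J^\dagger(\theta r-Bd_D),\qquad r-Ad=s-Qd_D,\qquad s:=\theta\rho-(P-P_J)Bd_D. \tag{6}$$
The vector $s$ lies in the range of $P-P_J$, so $\langle r,s\rangle=\langle\rho,s\rangle$. The normal equations $A_D^\top(s-Qd_D)=0$ therefore read
$$d_D=\langle\rho,s\rangle H^{-1}g_D+H^{-1}B^\top s. \tag{7}$$

Take the inner product of the definition of $s$ with $s$, and substitute (7):
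$$\|s\|^2=\theta\langle\rho,s\rangle-\langle\rho,s\rangle\langle\nu,s\rangle-s^\top BH^{-1}B^\top s\le\theta\langle\rho,s\rangle+\tfrac1{10}\|s\|^2 .$$
It follows that
$$\theta\langle\rho,s\rangle\ge0,\qquad\|s\|\le2|\theta|\,\|\rho\|. \tag{8}$$

Multiplying (7) by $g_D^\top$ gives $1-\theta=\langle\rho,s\rangle g_D^\top H^{-1}g_D+\langle\nu,s\rangle$. This excludes $\theta=0$, because (8) would then force $s=0$. Hence
$$\frac1\theta=1+\frac{\langle\rho,s\rangle}{\theta}\,g_D^\top H^{-1}g_D+\frac{\langle\nu,s\rangle}{\theta}.$$
By (8), the middle term lies in $[0,C\sigma^2\beta^2]$ and the last term lies in $[-1/5,1/5]$. This proves the bounds on $\theta$.

By (7) and (8), $\|Bd_D\|\le C\|s\|\le C\theta\beta$. Since $d_K=d_J$, (5) and (6) complete the proof. ∎

### 3.1 Theoretical results for CNHT

When $\theta$ is small, the step reduces the error only slightly, so we cannot afford the usual constant-factor loss in hard thresholding. We use the following estimate instead.

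**Lemma 3.4.** Let $x,z$ be $k$-sparse, $h=x-z$ and $z'=\mathcal H_k(u)$. Let $K$ be the union of the supports of $x,z,z'$. Suppose $u_K=z+\theta(h+e)$, where $0<\theta\le5/4$ and $\|e\|\le\theta\|h\|/10$. Then
$$\|x-z'\|^2\le(1-\theta^3/10)\|h\|^2 .$$

*Proof.* The vector $z'$ is a best $k$-sparse approximation of $u_K$. The case $h=0$ is immediate, so let $\|h\|=1$. If $\theta\ge3/4$, then
$$\|x-z'\|\le2\|x-u_K\|\le2\big(|1-\theta|+\theta^2/10\big)\le13/16,$$
which suffices.

Suppose $\theta<3/4$. Put $v=h+e$, $\Delta=z'-z$, $S=\operatorname{supp}z$, $T=\operatorname{supp}x$, and
$$\Psi=\theta^{-1}\|\Delta\|^2-2\langle v,\Delta\rangle=\theta^{-1}\|z'-u_K\|^2-\theta\|v\|^2 .$$

*Case 1:* $\|h_S\|\ge\theta/2$. Comparing $z'$ with $u_S$ gives $\Psi\le-\theta\|v_S\|^2\le-0.16\,\theta^3$.

*Case 2:* $\|h_S\|<\theta/2$. The vector $u_{K\setminus T}=-(1-\theta)h_{S\setminus T}+\theta e_{K\setminus T}$ has norm at most $0.6\,\theta$, while $\|v\|\ge0.9$. Comparing $z'$ with $u_T$ gives $\Psi\le-0.45\,\theta\le-0.16\,\theta^3$.

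In both cases,
$$\|h-\Delta\|^2=1+\Psi-\Big(\frac1\theta-1\Big)\|\Delta\|^2+2\langle e,\Delta\rangle\le1-0.16\,\theta^3+\frac{\theta\|e\|^2}{1-\theta}\le1-0.12\,\theta^3 .$$
∎

**Theorem 3.5.** Let $\lambda=1$, $\mu=0$ and $m\ge Ck^{3/5}q^{2/5}\log n$. With probability at least $1-n^{-k}$, for every $k$-sparse $x$ the CNHT iterates satisfy
$$\|x^{(p+1)}-x\|^2\le(1-\theta_0^3/10)\,\|x^{(p)}-x\|^2 .$$
In particular, they converge to $x$.

*Proof.* The vector $x$ is a fixed point, so assume $h=x-x^{(p)}\ne0$. Since $\omega$ is small, (1) shows that Theorem 3.3 applies. Use it with $K$ equal to the union of the supports of $x$, $x^{(p)}$ and $x^{(p+1)}$. It gives $u^{(p)}_K=x^{(p)}+\theta(h+e)$ with $\|e\|\le C\beta\|h\|$. By (1),
$$\beta/\theta_0\le C(\beta+\sigma^2\beta^3)\le C\omega^{1/2}.$$
Thus $\|e\|\le\theta\|h\|/10$, and Lemma 3.4 applies. ∎

### 3.2 Theoretical results for CNHTP and CNOTP

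**Theorem 3.6.** Let $1\le\lambda\le(q/k)^{1/6}$, $0\le\mu\le1$ and $m\ge Cm_*$. With probability at least $1-n^{-k}$, for every $k$-sparse $x$ both CNHTP and CNOTP satisfy
$$\|x^{(p)}-x\|\le2^{-p}\|x\|.$$

*Proof.* Put $T=\operatorname{supp}x$, $S=S^{(p)}$, $S'=S^{(p+1)}$ and $h=x-x^{(p)}$, with $S^{(0)}=\emptyset$. Again we may assume $h\ne0$. By Lemma 3.1(iv), $\|h_S\|\le C\beta\|h\|$, and it suffices to prove $\|x_{T\setminus S'}\|\le\|h\|/4$.

Let $\theta$ be given by Theorem 3.3 for $K=T\cup S$. For $|\Lambda|\le k$, let $\theta'$ be the number for $K\cup\Lambda$. Comparing the two estimates on $K$ gives $|\theta-\theta'|\le C\beta(\theta+\theta')$. Hence $\|d_{K\cup\Lambda}-\theta h\|\le C\beta\theta\|h\|$ for all such $\Lambda$.

Put $t=\lambda\theta$, $t_-=\min\{1,t\}$ and $\tilde u=x_S+t\,x_{T\setminus S}$. Then
$$e:=u^{(p)}-\tilde u=(t-1)h_S+\lambda(d-\theta h)+\mu g_{\overline\Omega}.$$
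Using (3), we obtain
$$\|e_{K\cup\Lambda}\|\le\varepsilon:=C\beta(1+t)\|h\|\qquad(|\Lambda|\le k).$$
Since $\lambda\theta_0\le t\le5\lambda/4$, (1) gives
$$\varepsilon/t_-\le C\beta\max\{t,1/t\}\|h\|\le C\omega^{1/2}\|h\|. \tag{9}$$

*Case 1: CNHTP.* Lemma 3.1(iii) gives $t_-\|x_{T\setminus S'}\|\le\|\tilde u_{T\setminus S'}\|\le\sqrt2\,\varepsilon$. The claim follows from (9).

*Case 2: CNOTP.* The set $\mathcal W$ is the convex hull of the indicator vectors of $k$-sets. Hence $\|w\otimes e\|\le\varepsilon$ and $\|A(w\otimes e)\|\le2\varepsilon$ for all $w\in\mathcal W$.

For $i\in T$, write $\tilde u_i=t_ix_i$ with $t_i\in\{1,t\}$. Choose $w^*\in\mathcal W$ with $w_i^*=\min\{1,1/t_i\}$ on $T$, placing the remaining weight outside $T$. Let $w$ be the minimizer used by the algorithm, and put $v=w\otimes\tilde u$ and $v^*=w^*\otimes\tilde u$. Then
$$\|A(x-v)\|\le\|A(x-v^*)\|+4\varepsilon,\qquad \|x-v^*\|\le\|h\|.$$
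By (2), $\|x-v\|\le\|x-v^*\|+C\varepsilon$. Squaring gives
$$\sum_{i\in T}x_i^2\Big[(1-w_it_i)^2-(1-\min\{1,t_i\})^2\Big]\le C\varepsilon\|h\|.$$
Every bracket is nonnegative. On $T_0=\{i\in T:w_it_i<t_-/2\}$ it is at least $(1-t_-/2)^2-(1-t_-)^2\ge t_-/4$. Therefore $\|x_{T_0}\|^2\le C\varepsilon\|h\|/t_-$.

Lemma 3.1(iii), applied to $w\otimes u^{(p)}$ and $v$, gives $(t_-/2)\|x_{T\setminus(T_0\cup S')}\|\le\sqrt2\,\varepsilon$. With (9), we obtain $\|x_{T\setminus S'}\|\le C\omega^{1/4}\|h\|\le\|h\|/4$. ∎

### 3.3 Sharpness for CNHT and CNHTP

In this subsection $\beta\le c$ and $n\ge m^C$. We call an event *likely* if it fails with probability at most $n^{-c}$. The exponent in $n\ge m^C$ is chosen so that the intersections of $O(m)$ likely events taken below are likely. We use two elementary facts.

- For a fixed constant $C'$, a centered Gaussian variable of variance at most $C'/m$ is likely to have magnitude at most $\tau/10$.
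- Among $N\in[n/2,n]$ independent $N(0,1/m)$ variables, it is likely that none has magnitude above $2\tau$ and at least $m$ have magnitude above $\tau$. The respective tail probabilities are at most $2n^{-2}$ and at least $n^{-2/3}$, so this follows from a union bound and Chebyshev's inequality.

The next lemma shows that spuriously correlated columns make all least-squares coefficients small.

**Lemma 3.7.** Fix a unit vector $r\in\mathbb R^m$ and a vector $f$ with $\|f\|\le2$ and $\|f_\perp\|\ge\beta/6$, where $f_\perp=(I-rr^\top)f$. Fix $g\in\mathbb R^{q-k+1}$ with $\tau\le|g_j|\le2\tau$. Let $X=rg^\top+B$, where $B$ has independent $N(0,(I-rr^\top)/m)$ columns. Let $Z$ be an independent $m\times(k-2)$ Gaussian matrix, and let $(\phi,\chi,\psi)$ minimize $\|r-\phi f-Z\chi-X\psi\|$.

Then, for each index $j$ and each fixed vector $v$ with $\|v\|\le1$, it is likely that
$$|\psi_j|\le\frac{C\tau}{\sigma},\qquad|\langle v,\chi\rangle|\le\frac{C\tau}{\sigma},\qquad|\phi|\le C\Big(\frac1{\sigma^2\beta^2}+\frac{\tau}{\sigma\beta}\Big).$$

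*Proof.* The least-squares coefficient of a column $a$ is $\langle a,\Pi r\rangle/\|\Pi a\|^2$, where $\Pi$ projects onto the orthogonal complement of the other $q-1$ columns.

Those other columns include a submatrix $X'=rg'^\top+B'$ of $X$ with at least $q-k\ge q/2$ columns. We have $r-X'g'/\|g'\|^2=-B'g'/\|g'\|^2$. On the likely event $\|B\|\le2$, this gives
$$\|\Pi r\|\le\min\{1,3/\sigma\}. \tag{10}$$

For the column $X_j=g_jr+B_j$, the vector $B_j$ is independent of $\Pi$. So it is likely that $|\langle B_j,\Pi r\rangle|\le\tau\|\Pi r\|$. The orthogonal complement of $r$ and the other columns has dimension at least $m/2$. It is likely that the projection of $B_j$ onto it has norm at least $1/2$, and then $\|\Pi X_j\|\ge1/2$. Thus $|\psi_j|\le12\tau\|\Pi r\|$.

For $\langle v,\chi\rangle$, rotate the columns of $Z$ so that $v$ lies along the first coordinate. The same argument applies to the first column of $Z$.

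For $\phi$, the law of $(Z,X)$ is invariant under orthogonal maps fixing $r$. We may therefore replace $f_\perp$ by $\|f_\perp\|\eta/\|\eta\|$, with an independent $\eta\sim N(0,(I-rr^\top)/m)$, without changing the law of $\phi$. It is likely that $1/2\le\|\eta\|\le2$ and that $\eta$ satisfies the two estimates used for $B_j$. Then
$$|\langle f,\Pi r\rangle|\le2\|\Pi r\|^2+2\tau\|f_\perp\|\|\Pi r\|,\qquad\|\Pi f\|\ge\|f_\perp\|/4 .$$
All three bounds now follow from (10). ∎

**Theorem 3.8.** Consider CNHT with $\lambda=1$ and $\mu=0$, or CNHTP with $1\le\lambda\le(q/k)^{1/6}$ and $0\le\mu\le1/10$. Suppose
$$n\ge m^C,\qquad Ck\log n\le m\le c\,m_* .$$
With probability at least $1-n^{-c}$, there is a $k$-sparse $x$ such that $x^{(p)}=x^{(1)}$ for all $p\ge1$, and $x^{(1)}$ vanishes at $k-1$ of the $k$ indices in $\operatorname{supp}x$.

*Proof.* The signal will have one large entry, which determines the first subspace. Its other $k'=k-1$ entries will be equal, and will lie on columns correlated with $k'$ wrong columns.

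*Step 1: the columns correlated with $a_1$.* Put $\hat a=a_1/\|a_1\|$ and rank the indices $j\ge2$ by decreasing $|\langle a_j,\hat a\rangle|$. Let $F_0$ consist of the first $q-1$ indices, and $F$ of the first $q-1+k'$. If $\mu=0$, let $W$ consist of the first $k'$ indices. If $\mu>0$, let $W=F\setminus F_0$. Put
$$S=\{1\}\cup W,\qquad Y=(I-\hat a\hat a^\top)A_F .$$
Given $a_1$, the matrix $Y$ is Gaussian on $\hat a^\perp$ and independent of the ranking. It is likely that

- $\tau\le|\langle a_j,\hat a\rangle|\le2\tau$ and $\|a_j\|\le1.1$ for all $j\in F$;
- $s_{\min}(Y)\ge1/4$, and the singular values of $A_S$ lie in $[0.9,1.1]$.

Condition on $a_1$, $F$ and $A_F$ with these properties. The other $N=n-1-|F|$ columns are independent. Their common law $\pi$ is $N(0,I/m)$ conditioned on the slab $|\langle a,\hat a\rangle|<t_0$, where $t_0=\min_{j\in F}|\langle a_j,\hat a\rangle|\ge\tau$.

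For $\Gamma=\{1\}\cup\Gamma'$ with $\Gamma'\subseteq F$, and any $b\in\mathbb R^m$, we have
$$(A_\Gamma^\dagger b)_{\Gamma'}=Y_{\Gamma'}^\dagger b,\qquad\|a_1\|(A_\Gamma^\dagger b)_1=\langle\hat a,b\rangle-\hat a^\top A_{\Gamma'}Y_{\Gamma'}^\dagger b,\qquad\|Y_{\Gamma'}^\dagger\|\le4. \tag{11}$$
From now on, take $\Gamma'=F_0$ for CNHT and $\Gamma'=W$ for CNHTP.

*Step 2: planting the support.* Put $v=Y_W\mathbf 1/\|Y_W\mathbf 1\|$. Define a *planted model* by choosing a uniformly random $k'$-subset $T$ of the $N$ other indices and replacing its columns by
$$a_i=b_i+\tfrac\tau2v\qquad(i\in T),$$
where the $b_i$ are independent $N(0,I/m)$ vectors. Put
$$h=\mathbf 1_T/\sqrt{k'},\qquad b=\sum_{i\in T}h_ib_i,\qquad\xi=(A_\Gamma^\dagger b)_S,\qquad E=\{|\xi_1|\le\tau/10\}.$$
Here $b\sim N(0,I/m)$. By (11), $\xi_1$ is centered Gaussian with variance at most $C(1+q\tau^2)/m\le C\tau^2$. Hence $\Pr(E)\ge c$.

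We claim that the law of $A$ in the planted model, conditioned on $E$, is within total variation distance $n^{-c}$ of its law after Step 1. We use the standard second-moment argument from detection theory; see [1].

First replace the law of each $b_i$ by $\pi$. This changes the conditioned model by at most $Ckn^{-1/2}$ in total variation. Since $v\perp\hat a$, a planted column then has density
$$\ell(a)=\exp\big(m\tau\langle v,a\rangle/2-m\tau^2/8\big)$$
with respect to $\pi$, and $\int\ell^2\,d\pi=n^{1/4}$. Given $T$ and $E$, the density of the $N$ columns with respect to $\pi^N$ is
$$\ell_T=\Pr(E)^{-1}\,1_E\prod_{i\in T}\ell(a_i),$$
which depends only on the columns in $T$.

Under $\pi^N$, the mean of $\ell_T\ell_{T'}$ is $1$ if $T\cap T'=\emptyset$, and at most $Cn^{j/4}$ if $|T\cap T'|=j$. For independent $T,T'$, the latter event has probability at most $(k^2/N)^j$. The mixture density therefore has variance at most
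$$C\sum_{j\ge1}(k^2n^{1/4}/N)^j\le n^{-1/2}.$$
This proves the claim.

The existence of a bad signal is a property of $A$ alone. It therefore suffices to work in the planted model and prove failure on the intersection of $E$ with a likely event.

*Step 3: the first iteration.* We have $Ah=b+A\zeta$, where $\zeta$ is supported on $S$ and
$$\zeta_j=\frac{\tau\sqrt{k'}}{2\|Y_W\mathbf 1\|}\ge0.45\,\tau\qquad(j\in W).$$
It is likely that all entries of $Y_{F_0}^\dagger b$ and $Y_W^\dagger b$ have magnitude at most $\tau/10$, and that $|\langle a_i,\hat a\rangle|<\tau$ for $i\in T$.

Let $x=Re_1+h$, where $e_1$ is the first coordinate vector and $R$ is large, depending on $A$. Then the first subspace is indexed by $\Omega^0=\{1\}\cup F_0$. We check that $\mathcal L_k(u^{(0)})=S$.

- If $\mu=0$, then $u^{(0)}=\lambda(Re_1+\zeta+A_{\Omega^0}^\dagger b)$. Its entries have magnitude at least $0.35\lambda\tau$ on $W$, and at most $0.1\lambda\tau$ outside $S$.
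- If $\mu>0$, then as $R\to\infty$ the entries of $u^{(0)}$ are $\lambda R+O(1)$ at index $1$, $O(1)$ on $F_0$, and $\mu R\langle a_j,a_1\rangle+O(1)$ elsewhere. The largest $k$ lie on $\{1\}\cup(F\setminus F_0)$.

For either algorithm, with $z=\zeta+\xi$, it follows that
$$x^{(1)}=Re_1+z,\qquad \min_{j\in S}|x^{(1)}_j|\ge0.35\,\tau,\qquad r:=y-Ax^{(1)}=Ah-Az=b-A\xi. \tag{12}$$

*Step 4: the second subspace.* On $E$ we have $\|\xi\|\le\beta/10$, so $\|Az\|\le\beta$. It is likely that $0.95\le\|b\|\le1.05$, and then $0.9\le\|r\|\le1.1$.

For $j\in F\cup\{1\}$, (11) shows that $\langle a_j,b-A_W\xi_W\rangle$ is centered Gaussian with variance at most $C/m$. Adding the contribution of $\xi_1$, we may assume that
$$|\langle a_j,r\rangle|\le\tau/4\qquad(j\in F\cup\{1\}). \tag{13}$$
Fix $b$ satisfying $E$ and the preceding conditions on $b$, and put $\hat r=r/\|r\|$.

Let the columns of $U$ be an orthonormal basis of $h_T^\perp$ in $\mathbb R^T$, and put $Z=A_TU$. The common shift cancels, so $Z$ is an $m\times(k-2)$ Gaussian matrix independent of $b$. Moreover, $A_T=(Ah)h_T^\top+ZU^\top$. Since $\langle Ah,r\rangle\ge1/2$, it is likely that
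$$\langle a_i,r\rangle\ge\frac1{2\sqrt k}-\tau\ge3\tau\qquad(i\in T).$$

The columns outside $\{1\}\cup F\cup T$ have law $\pi$ and are independent of $b$ and $Z$. By (13), $|\langle\hat r,\hat a\rangle|\le1/4$. Hence a Gaussian column $a$, conditioned on any value of $\langle a,\hat r\rangle$ in $[-2\tau,2\tau]$, lies in the slab with probability at least $1-2n^{-1/8}$. Also, $\pi$ is at most twice the Gaussian law. So it is likely that at least $q$ of these columns have $|\langle a_j,\hat r\rangle|\ge\tau$, and that none exceeds $2\tau$.

Let $D$ index the $q-k'$ of these columns that are most correlated with $r$. The preceding estimates show that the second subspace is indexed by
$$\Omega^1=T\cup D,$$
which is disjoint from $S$.

Condition on the inner products of these columns with $\hat r$, and write $A_D=\hat rg^\top+B$ with $g=A_D^\top\hat r$. By the slab estimate, the law of $B$ is within total variation distance $2qn^{-1/8}$ of the law in Lemma 3.7. It is independent of $Z$.

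*Step 5: the second iteration.* Put $f=Ah=r+Az$, so $\|f\|\le2$. By (13), $|\langle Az,\hat r\rangle|\le\beta\|z\|$. Hence
$$\|(I-\hat r\hat r^\top)f\|\ge(0.9-\beta)\|z\|\ge0.8\cdot0.35\,\tau\sqrt{k'}\ge\beta/6 .$$
Lemma 3.7 applies to $\hat r$, $f$, $Z$ and $X=A_D$. In its notation, the Newton step is $d_T=\|r\|(\phi h_T+U\chi)$ and $d_D=\|r\|\psi$. Apply the lemma to every row of $U$ and every index in $D$. Since $1/\sqrt k=\tau/\beta$, it is likely that
$$\lambda\|d\|_\infty\le C\tau\Big(\frac{\lambda}{\sigma^2\beta^3}+\frac{\lambda}{\sigma\beta}\Big)\le C\tau\big(\omega^{-5/2}+\omega^{-1}\big)\le\frac\tau4 .$$
Here we used (1) and $m\le cm_*$.

Outside $\Omega^1\cup S$, the entries of $u^{(1)}$ have magnitude at most $2.2\mu\tau<\tau/4$. On $S$ we have $u^{(1)}=x^{(1)}$, because $\mu=0$ for CNHT and $A_S^\top r=0$ for CNHTP. By (12), $\mathcal L_k(u^{(1)})=S$, so $x^{(2)}=x^{(1)}$. This vector vanishes on $T$. ∎

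### 3.4 Measurement complexity

The damping arises because the same measurements are used to select $\Omega$ and to fit on it. Following the data-splitting idea of [5], let $m$ be even and divide $(A,y)$ into two halves by rows. Multiply each half by $\sqrt2$ to obtain $(A',y')$ and $(A'',y'')$. *Split CNHT* is the iteration
$$\Omega=\mathcal L_q\big(A'^\top(y'-A'x^{(p)})\big),\qquad x^{(p+1)}=\mathcal H_k\big(x^{(p)}+(A''_\Omega)^\dagger(y''-A''x^{(p)})\big).$$

**Theorem 3.9.** Let $2k\le q\le m/4$ and $m\ge Ck\log n$. With probability at least $1-n^{-k}$, split CNHT satisfies $\|x^{(p)}-x\|\le2^{-p}\|x\|$ for every $k$-sparse $x$.

*Proof.* Let $h=x-x^{(p)}$ and $g=A'^\top A'h$. For $h$ supported in a fixed $2k$-set, $\Omega$ is determined by the signs of at most $n^2$ linear forms $g_i\pm g_j$. A family of $M$ linear forms on $\mathbb R^t$ has at most $\sum_{i\le t}2^i\binom Mi\le(2M+1)^t$ sign patterns. Thus, given $A'$, at most $n^{8k}$ sets $\Omega$ can occur.

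Since $A''$ is independent of $A'$, Lemma 3.1(i) gives $s_{\min}(A''_\Omega)\ge1/4$ for all these sets, except with probability $n^{8k}e^{-cm}$. We may also assume (2) for both halves. The Newton step is $d=h_\Omega+(A''_\Omega)^\dagger A''h_{\overline\Omega}$, so (3) gives $\|d-h\|\le C\beta\|h\|$. Therefore $\|x^{(p+1)}-x\|\le2\|d-h\|\le\|h\|/2$. ∎

Table 1 collects the results. Sharpness is meant under the hypotheses of Theorem 3.8.

| Algorithm | Stepsize | Sufficient order of $m$ | Matching failure result |
|---|---|---|---|
| CNHT | $1$ | $k^{3/5}q^{2/5}\log n$ | yes |
| CNHTP | $1\le\lambda\le(q/k)^{1/6}$ | $\lambda^{-2/5}k^{3/5}q^{2/5}\log n$ | yes |
| CNHTP | $(q/k)^{1/6}$ | $k^{2/3}q^{1/3}\log n$ | yes |
| CNOTP | $1\le\lambda\le(q/k)^{1/6}$ | $\lambda^{-2/5}k^{3/5}q^{2/5}\log n$ | not proved |
| Split CNHT | $1$ | $k\log n$ | not considered |

*Table 1. Gaussian measurements for recovery of all $k$-sparse vectors, subject to $m\ge2q$ (and $m\ge4q$ in the last row).*

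**Remark 2.** Let $n\ge m^C$. Step 1 of the proof of Theorem 3.8 exhibits $q$ columns forming a submatrix of squared norm at least $\sigma^2$. At $m\asymp m_*$, this is at least of order $(q/k)^{3/5}$. For large $q/k$, Theorems 3.5 and 3.6 therefore give recovery although $\delta_q>1$. In the other direction, with high probability the matrices in Theorem 3.8 satisfy the conclusions of Theorems 3.5 and 3.6 for $q=2k$ and $\lambda=1$. At unit stepsize, the failure is thus caused by enlarging the Newton subspace alone.

**Remark 3.** The experiments in [10] favor small $q$ and, for CNHTP, stepsizes larger than one. Both trends agree with the dependence of $m_*$ on $q$ and $\lambda$. However, those experiments use random signals with $n=1024$ and $q\le2k$, and our theorems do not make predictions at that size.

## 4 Summary

We have determined how the measurement complexity of CNHT and CNHTP depends on the dimension of the Newton subspace. Irrelevant selected columns absorb part of the residual and damp the useful part of the step. At unit stepsize, this produces the sharp order $k^{3/5}q^{2/5}\log n$. Longer steps reduce the effect for CNHTP, and splitting the measurements removes it for CNHT. The results concern exact measurements and recovery of all sparse vectors, and the bad signals depend on the matrix. We have not determined the threshold for a single fixed signal, a matching lower bound for CNOTP, or the behavior for $\lambda>(q/k)^{1/6}$.
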